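# The sample median of a Gaussian functional beyond polynomial decay: optimal mean square rate and failure of the Bahadur representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sample quantiles of a functional of a stationary Gaussian sequence with $|\rho(k)|\le (k+1)^{-\alpha_k}$, where $\alpha_k$ decreases to $0$ and the bound is nonincreasing. If the functional is regular at the quantile, the mean square error is at least of order $\sqrt{\alpha_n}/n$, and of order $1/n$ if the quantile is not the median. For each such bound we construct a Gaussian sequence whose sample median attains the order $\sqrt{\alpha_n}/n$ at all large $n$.

We also study the Bahadur representation with a remainder negligible against the standard deviation of the linear term, assuming only a positive derivative of the distribution function at the quantile. Away from the median it holds for every ergodic Gaussian sequence. At the median it holds if $\rho(k)\log k\to0$, and it can fail if $|\rho(k)|\log k$ has any given positive limit.

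## 1 Introduction

Let $X(1),\dots,X(n)$ have distribution function $F$ and empirical distribution function $\widehat F_n$. For $0<p<1$, write $\xi=\inf\{u:F(u)\ge p\}$ and $\widehat\xi_n=\inf\{u:\widehat F_n(u)\ge p\}$. When $f=F'(\xi)>0$, a Bahadur representation is an estimate of $R_n$ in
$$\widehat\xi_n-\xi=\frac{p-\widehat F_n(\xi)}{f}+R_n. \tag{1}$$
For independent variables it goes back to Bahadur (1966), and Ghosh (1971) obtained $R_n=o_{\mathbb P}(n^{-1/2})$ from the condition $f>0$ alone. Dependent versions include Wu (2005) for linear processes and Sharipov and Wendler (2013) for strongly mixing sequences.

Coeurjolly (2007, 2008) treated $X(i)=g(Y(i))$, where $Y$ is Gaussian with $|\rho(k)|\sim k^{-\alpha}$ and $g$ is a local diffeomorphism at the solutions of $g=\xi$. The 2007 paper gives $R_n=o_{\mathbb P}(r_n)$ and a limit law for $(\widehat\xi_n-\xi)/r_n$. Here $r_n\ge n^{-1/2}$ depends on $\alpha$ and on a local Hermite rank.

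We ask how far this can be pushed. Can $n^{-1/2}$ be beaten, and how much of the polynomial decay does (1) need? In both questions the median is exceptional.

**The rate.** Linear lower bounds on the variance of a sum of Gaussian functionals are known when the summand is not odd, or under conditions on a spectral density; see Cuzick (1976), Lachièze-Rey (2022) and Gass (2025). Lachièze-Rey also constructs Gaussian fields whose signs have sublinear variance. His examples have atomic spectrum, so their correlations return arbitrarily close to $1$.

We determine the best possible order of the mean square error under every regular bound on the correlations. For regular $g$, polynomial bounds are exactly those that keep the error of the median at least of order $n^{-1/2}$. If one only assumes $\sup_{k\ge1}|\rho(k)|<1$, the best root mean square error is of order $n^{-1/2}(\log n)^{-1/4}$.

**The representation.** Under Ghosh's condition alone, we show that ergodicity suffices for $p\neq1/2$. For $p=1/2$ the threshold is the condition $\rho(k)\log k\to0$, introduced by Berman (1964) for maxima.

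Several ideas are borrowed. The Hermite tail bound, with its rotation argument, is due to Kindler, Kirshner and O'Donnell (2018). The construction is a generalized Riesz product with random frequencies, chosen as in Alon and Roichman (1994). It is related to the measures of Rudin (1960) and Körner (2009), whose Fourier transforms decay although their supports avoid additive relations. The last example uses the common-factor decomposition of Mittal and Ylvisaker (1975).

Section 2 states the results and Section 3 proves them.

## 2 Main results

Let $\{Y(i)\}$ be a centered stationary Gaussian sequence with variance $1$ and correlation function $\rho$. Let $g$ be a Borel function and $X(i)=g(Y(i))$. We write $Y$ for a standard Gaussian variable, $\phi$ for its density and $\overline\Phi$ for its tail. The following holds throughout.

**Assumption G.** $F$ is differentiable at $\xi$ and $f=F'(\xi)>0$.

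Put $h=\mathbf 1_{\{g\le\xi\}}-p$ and $w_j=(\mathbf E\,h(Y)H_j(Y))^2/j!$, where $H_j$ is the $j$-th Hermite polynomial. For a sequence $u$ on $\mathbb Z$ and $x>0$, let
$$T_x(u,j)=\sum_{l\in\mathbb Z}(1-|l|/x)_+\,u(l)^j .$$
This is nonnegative when $u$ is a correlation function. The variance $\sigma_n^2$ of $\widehat F_n(\xi)$ satisfies
$$n\sigma_n^2=\sum_{j\ge1}w_j\,T_n(\rho,j). \tag{2}$$

One statement needs some regularity of $g$.

**Assumption L.** There are $\Lambda,\delta_0>0$ such that $\{t:|g(t)-\xi|\le\delta\}$ has Lebesgue measure at most $\Lambda\delta$ for all $\delta\le\delta_0$.

This holds in the setting of Coeurjolly (2007), where the preimage of a neighborhood of $\xi$ is covered by finitely many diffeomorphic branches.

Call a positive sequence $(\alpha_k)_{k\ge1}$ *admissible* if both $\alpha_k$ and $(k+1)^{-\alpha_k}$ are nonincreasing. Then $\alpha_n\ge\alpha_1\log 2/\log(n+1)$. We consider the condition
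$$|\rho(k)|\le (k+1)^{-\alpha_k}\qquad\text{for all }k\ge1. \tag{3}$$

**Theorem 1.** *Let $(\alpha_k)$ be admissible and assume (3).*

*(i) For every $n\geq 1$,*
$$n\sigma_n^2\ \ge\ p(1-p)\max\Big\{\frac{|1-2p|}{2},\ \frac{\sqrt{\min(\alpha_n,1)}}{48}\Big\}.$$

*(ii) Under Assumption L, there is $c>0$ such that $\mathbf E\min\{(\widehat\xi_n-\xi)^2,1\}\ge c\,\sigma_n^2$ for all large $n$.*

**Theorem 2.** *Let $(\alpha_k)$ be admissible with $\alpha_k\to0$. There is a stationary Gaussian sequence satisfying (3) with the following property. Let $p=1/2$, and let $g$ be any odd function satisfying Assumption G such that $\{g\le0\}$ is a finite union of intervals and $\mathbf E g(Y)^4<\infty$. Then $\xi=0$ and, as $n\to\infty$,*
$$\sigma_n^2\asymp\frac{\sqrt{\alpha_n}}{n},\qquad R_n=o_{\mathbb P}(\sigma_n),\qquad \frac{f\,\widehat\xi_n}{\sigma_n}\xrightarrow{d}\mathcal N(0,1),\qquad \mathbf E\,\widehat\xi_n^{\,2}\sim\frac{\sigma_n^2}{f^2}.$$

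Together with the independent case, these theorems give the following.

**Corollary 3.** *Let $g(t)=t$ and let $(\alpha_k)$ be admissible. Among the sequences satisfying (3), the smallest possible order of $\mathbf E(\widehat\xi_n-\xi)^2$ is*

- *$1/n$, if $p\ne1/2$ or $\inf_k\alpha_k>0$;*
- *$\sqrt{\alpha_n}/n$, if $p=1/2$ and $\alpha_k\to0$.*

*In particular, for each $\varepsilon\in(0,1)$, the smallest order for the median under $\sup_{k\ge1}|\rho(k)|\le\varepsilon$ is $1/(n\sqrt{\log n})$.*

**Remark 1.** For $0<a<1$, the bound $|\rho(k)|\le\exp(-\log^a(k+1))$ forces mixing, and the best root mean square error of the median is $n^{-1/2}(\log n)^{-(1-a)/4}$. If instead $|\rho(k)|\sim k^{-\alpha}$, then (3) holds with a constant exponent. So the variance in the central limit theorem of Coeurjolly (2007) never vanishes.

The lower bound of Theorem 1(ii) is in mean square. We do not prove it in probability, and we do not identify the best constants.

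We now drop Assumption L and condition (3). Recall that the Gaussian sequence is ergodic if and only if $n^{-1}\sum_{k\le n}\rho(k)^2\to0$.

**Theorem 4.** *Under Assumption G alone, $R_n=o_{\mathbb P}(\sigma_n)$ in each of the following cases:*

*(i) the sequence is ergodic and $p\ne1/2$;*

*(ii) $\rho(k)\log k\to0$.*

**Theorem 5.** *Let $\gamma>0$, $p=1/2$, and*
$$\rho(k)=\frac{(-1)^k\gamma}{\gamma+\log(1+|k|)},\qquad g(t)=\operatorname{sign}(t)\,\overline\Phi(|t|).$$
*Then $g(Y)$ is uniform on $[-\frac12,\frac12]$, $n\sigma_n^2$ tends to some $s^2>0$, and*
$$\sqrt n\,\Big(\tfrac12-\widehat F_n(0),\ \widehat\xi_n\Big)\xrightarrow{d}\Big(sZ',\ \frac{e^{\gamma/2}\,sZ'}{\cosh(\sqrt\gamma Z)}\Big),$$
*where $Z,Z'$ are independent standard Gaussian variables. Hence $R_n\neq o_{\mathbb P}(\sigma_n)$, and the sample median has a non-Gaussian limit although the linear term has a Gaussian one.*

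**Remark 2.** When $|\rho(k)|\sim k^{-\alpha}$, one has $\sigma_n=O(r_n)$. Thus Theorem 4 contains Theorem 1 of Coeurjolly (2007), with no condition on $g$ beyond Assumption G. Theorem 5 shows that the condition in (ii) cannot be relaxed to $\limsup|\rho(k)|\log k\le\gamma$ for any $\gamma>0$. Its function $g$ does not satisfy Assumption L.

## 3 Proofs

The letters $c,C$ denote positive constants that may change from line to line. For a Borel set $B$, let $M_n(B)=\#\{i\le n:Y(i)\in B\}$.

Let $\mathbb T=\mathbb R/\mathbb Z$ and let $\|y\|$ be the distance from $y$ to $\mathbb Z$. The Fejér kernel satisfies
$$0\le K_n(y)=\sum_l(1-|l|/n)_+e^{2\pi ily}\le\Psi_n(y),\qquad \Psi_a(y):=\min\Big\{a,\frac1{4a\|y\|^2}\Big\}.$$
We also use Pólya's criterion. A convex sequence $(a_k)_{k\ge0}$ decreasing to $0$ can be written as
$$a_k=\sum_{n\ge1}\lambda_n(1-k/n)_+,\qquad \lambda_n\ge0,\qquad\sum_n\lambda_n/n=a_0-a_1. \tag{4}$$
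In particular $a_{|k|}$ is a covariance function.

### 3.1 Auxiliary lemmas

**Lemma 6** (after Kindler, Kirshner and O'Donnell). *For every integer $J\ge1$, $\sum_{j>J}w_j\ge p(1-p)/(12\sqrt J)$.*

*Proof.* For independent standard Gaussian variables $U,V$, set
$$S(\theta)=\tfrac12\mathbb P\big(h(U)\ne h(U\cos\theta+V\sin\theta)\big)=\sum_jw_j(1-\cos^j\theta).$$
By rotation invariance $S$ is subadditive, and $S(\pi/2)=p(1-p)$. Take $\ell=\lceil3\sqrt J\rceil$ and $\theta=\pi/(2\ell)$, so that $S(\theta)\ge p(1-p)/(4\sqrt J)$.

Let $A(\theta)$ be the part $j\le J$ of the series, and let $W=\sum_{j>J}w_j$. For $j\le J$ we have $x:=\cos^j\theta\ge1-J\theta^2/2\ge5/6$. Since $0\le\cos2\theta\le\cos^4\theta$, it follows that $1-\cos^j2\theta\ge1-x^4\ge3(1-x)$. Therefore
$$3A(\theta)\le S(2\theta)\le2S(\theta)\le2A(\theta)+2W.$$
Thus $A(\theta)\le2W$ and $S(\theta)\le3W$. ∎

The next lemma is Ghosh's argument with a random slope.

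**Lemma 7.** *Let $0<a_n\to0$, and let $\Theta>0$ be a random variable whose law does not depend on $n$. Suppose that $(p-\widehat F_n(\xi))/a_n$ is tight and that, for each real $y$,*
$$a_n^{-1}\big(\widehat F_n(\xi+ya_n)-\widehat F_n(\xi)\big)-\Theta y\xrightarrow{\mathbb P}0. \tag{5}$$
*Then $\widehat\xi_n-\xi=(p-\widehat F_n(\xi))/\Theta+o_{\mathbb P}(a_n)$.*

*In particular, $R_n=o_{\mathbb P}(\sigma_n)$ if $0<\sigma_n\to0$ and*
$$\frac{\operatorname{Var}M_n(B_n)}{(n\delta_n)^2}\to0\quad\text{whenever}\quad\delta_n:=\mathbb P(Y\in B_n)\asymp\sigma_n. \tag{6}$$

*Proof.* By monotonicity in $y$, (5) holds uniformly on compact sets. The variable $V_n=(p-\widehat F_n(\xi))/(\Theta a_n)$ is tight. So for each $\eta>0$, with probability tending to $1$,
$$\widehat F_n(\xi+(V_n-\eta)a_n)<p<\widehat F_n(\xi+(V_n+\eta)a_n).$$
This proves the first claim. For the second, Assumption G and (6) give (5) with $a_n=\sigma_n$ and $\Theta=f$. ∎

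The following maximal inequality lets us control all sample sizes at once. Its constant is absolute.

**Lemma 8.** *Let $u$ be a correlation function and $u_t(l)=\cos(2\pi tl)u(l)$. Let $b_j\ge0$ be given for odd $j\le L$. Then, for every $\lambda>0$,*
$$\operatorname{Leb}\Big\{t\in\mathbb T:\ \sup_{x>0}\sum_jb_jT_x(u_t,j)>\lambda\Big\}\le\frac C\lambda\sum_jb_j\Big(\frac Lj\Big)^{1/4}.$$

*Proof.* The function $x\mapsto xT_x$ is affine between consecutive integers, and $T_x=T_1$ for $x\le1$. So it suffices to take the supremum over integers $n\ge1$.

Let $\mu_j$ be the spectral measure of $u^j$, and let $S_j$ be a sum of $j$ independent fair signs. Then
$$T_n(u_t,j)=\mathbf E\int K_n(y+tS_j)\,\mu_j(dy).$$
Since $j$ is odd, $S_j\ne0$.

For an integer $s\neq 0$, let $\nu_{s,y}$ be the uniform probability on the $|s|$ solutions $z\in\mathbb T$ of $y+sz=0$. One of them satisfies $\|t-z\|=\|y+st\|/|s|$. Hence, if $2^r\le|s|<2^{r+1}$,
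$$K_n(y+st)\le(\Psi_{n|s|}*\nu_{s,y})(t)\le2(\Psi_{n2^r}*\nu_{s,y})(t).$$
Define
$$\nu_r=\sum_jb_j\,\mathbf E\Big[\mathbf 1_{\{2^r\le|S_j|<2^{r+1}\}}\int\nu_{S_j,y}\,\mu_j(dy)\Big].$$
Each $\Psi_a$ is nonincreasing in $\|y\|$ and has integral at most $2$. So the supremum in the statement is at most $4\sum_{r\ge0}\nu_r^*(t)$, where $\nu^*$ denotes the Hardy–Littlewood maximal function of $\nu$.

Put $\theta_r=\min(2^r/\sqrt L,\sqrt L/2^r)^{1/2}$, so that $\sum_r\theta_r\le C$. Apply the weak type inequality $\operatorname{Leb}\{\nu^*>a\}\le C\nu(\mathbb T)/a$ to each $\nu_r$, at level $c\lambda\theta_r$. The measure to be estimated is at most
$$\frac C\lambda\sum_r\frac{\nu_r(\mathbb T)}{\theta_r}\le\frac C\lambda\sum_jb_j\,\mathbf E\big[L^{1/4}|S_j|^{-1/2}+L^{-1/4}|S_j|^{1/2}\big].$$
Finally, $\mathbf E|S_j|^{1/2}\le j^{1/4}$, and $\max_s\mathbb P(S_j=s)\le j^{-1/2}$ gives $\mathbf E|S_j|^{-1/2}\le Cj^{-1/4}$. ∎

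We can now build one block of the construction.

**Lemma 9.** *There are absolute constants $C_0,C$ with the following property. Let $J,N\ge1$ be integers with $\log N\ge C_0J$, and let $b_j\ge0$ be given for odd $j\le48J$. Then there is a correlation function $\omega$, supported on $|l|<N$, such that, with $s(j)=\sum_l\omega(l)^j\ge0$ and $j$ always odd:*

*(a) $|\omega(l)|\le N^{-1/(24J)}$ for $l\ne0$;*

*(b) $s(j)\le N^{-1/3}$ for $j\le J$;*

*(c) $\sum_{j\le48J}s(j)\le96J$;*

*(d) $s(j)\le1+2/N$ and $\sup_xT_x(\omega,j)\le1+2/N$ for $j>48J$;*

*(e) $\sup_x\sum_{j\le48J}b_jT_x(\omega,j)\le C\sum_{j\le48J}b_j(J/j)^{1/4}$.*

*Proof.* Put $\varepsilon=N^{-1/(24J)}\le e^{-C_0/24}$ and $d=\lceil2\varepsilon^{-2}\log(4N)\rceil$. Apply Hoeffding's inequality to independent uniform points of $\mathbb T$, with a union bound over $l$. This gives $x_1,\dots,x_d$ such that
$$v(l):=\frac1d\sum_{i\le d}\cos(2\pi lx_i)\quad\text{satisfies}\quad|v(l)|\le\varepsilon\ \text{ for }0<|l|<N.$$
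Define
$$\omega(l)=\cos(2\pi tl)\,v(l)\,(1-|l|/N)_+ .$$
For every $t$ this is a correlation function satisfying (a). It also satisfies (d), because $2N\varepsilon^{48J}=2/N$. We show that each of (b), (c), (e) fails on a set of $t$ of measure at most $1/4$.

For (e), apply Lemma 8. For (c), note that $\int_{\mathbb T} s(j)\,dt=1$ for odd $j$, and apply Markov's inequality.

For (b), let $\Sigma$ be the set of sums of at most $J$ terms $\pm x_i$. Since $d\le CJ\varepsilon^{-2}\log(1/\varepsilon)$, for large $C_0$ we have
$$\#\Sigma\le\binom{2d+J}{J}\le\big(C\varepsilon^{-2}\log(1/\varepsilon)\big)^J\le\varepsilon^{-3J}=N^{1/8}.$$
So, outside a set of $t$ of measure at most $4JN^{-1/8}\le1/4$,
$$\|y+qt\|\ge N^{-1/4}\qquad\text{for all }y\in\Sigma\text{ and all odd }q\text{ with }|q|\le J.$$
By (4), the Fourier transform of $l\mapsto(1-|l|/N)_+^j$ at a point $z$ is at most $j/(4N\|z\|^2)$. For odd $j\le J$, the number $s(j)$ is an average of this transform over points $y+qt$ as above. Hence $s(j)\le JN^{-1/2}/4\le N^{-1/3}$. ∎

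### 3.2 Proof of Theorem 1

**(i)** Let $J=\lceil3/\alpha_n\rceil\le4/\min(\alpha_n,1)$. For $j>J$ and $1\le k<n$ we have $|\rho(k)|^j\le(k+1)^{-3}$. Hence
$$T_n(\rho,j)\ge1-2\sum_{k\ge2}k^{-3}\ge\tfrac12 .$$
All terms of (2) are nonnegative, so Lemma 6 gives the second bound.

For even $j$ we have $T_n(\rho,j)\ge1$. The variable $V=p+\frac12(h(Y)+h(-Y))$ has mean $p$ and takes values in $\{0,\frac12,1\}$. Thus $V^2\ge V/2$ and $(1-V)^2\ge(1-V)/2$, which gives
$$\sum_{j\text{ even}}w_j=\operatorname{Var}V\ge\tfrac12\min(p,1-p)\,|1-2p|. \tag{7}$$
This proves the first bound.

**(ii)** Let $B_\delta=\{t:|g(t)-\xi|\le\delta\}$ and $e_n=|\widehat\xi_n-\xi|$. Since $\widehat F_n(\widehat\xi_n-)\le p\le\widehat F_n(\widehat\xi_n)$,
$$|\widehat F_n(\xi)-p|\le M_n(B_{e_n})/n. \tag{8}$$
We bound the right side with overwhelming probability by a packing argument.

By (3), the unit vectors $Y(i)\in L^2(\mathbb P)$ are at mutual distance at least $4\eta$, where $4\eta=\sqrt{2(1-2^{-\alpha_1})}$. Fix a subspace of dimension at most $l$. The vectors within distance $\eta$ of it have $2\eta$-separated projections in its unit ball. So there are at most $\kappa^l$ of them, with $\kappa=1+1/\eta$.

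Consequently, given $Y(i_1),\dots,Y(i_l)$, all but at most $\kappa^l$ of the $Y(i)$ have a conditional density bounded by $1/\eta$. Assumption L then gives, for $\delta\le\delta_0$,
$$\mathbf EM_n(B_\delta)^{l+1}\le(\kappa^l+n\Lambda\delta/\eta)\,\mathbf EM_n(B_\delta)^l .$$
Take $m=\lfloor\log n/(4\log\kappa)\rfloor$ and $C_1=1+\Lambda/\eta$. For $n^{-3/4}\le\delta\le\delta_0$ we get $\mathbf EM_n(B_\delta)^m\le(C_1n\delta)^m$. Therefore
$$\mathbb P\big(M_n(B_\delta)>\kappa^{16}C_1n\delta\big)\le\kappa^{-16m}\le Cn^{-4}.$$

Take a union bound over $\delta=2^ln^{-3/4}\le\delta_0$, and use $M_n\le n$ for $\delta\ge\delta_0/2$. For large $n$, with probability at least $1-n^{-2}$, we then have $M_n(B_\delta)\le Cn\,(\min(\delta,1)+n^{-3/4})$ for all $\delta\ge0$. With (8), this yields
$$\sigma_n^2\le C\,\mathbf E\min(e_n^2,1)+Cn^{-3/2}.$$
By (i), $\sigma_n^2\ge c/(n\sqrt{\log n})$, so the last term can be absorbed. ∎

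### 3.3 Proof of Theorem 2

**Step 1: scales.** Fix $0<\beta\le1/288$ with $\alpha_1\log2\ge2C_0\beta$. For $m\ge1$ put
$$J_m=48^m,\qquad N_m=\min\{k:\alpha_k\le\beta/J_m\},\qquad Q_m=N_m^{10}.$$
The sequence $\alpha_k\log(k+1)$ is nondecreasing. Comparing it at $1$ and $N_m$ gives $\log N_m\ge C_0J_m$. Comparing it at $N_m-1$ and $N_{m+1}$ gives $N_{m+1}+1\ge N_m^{48}$. Comparing it at $N_{m+1}-1$ and $Q_{m+1}$ gives
$$\alpha_n\ge\frac{\beta}{11J_{m+1}}\qquad\text{for }n\le Q_{m+1}. \tag{9}$$

**Step 2: the correlation function.** We choose blocks $\omega_m$ by induction. Write $s_m(j)=\sum_l\omega_m(l)^j$ and $\pi_m(j)=\prod_{i\le m}s_i(j)$, with $\pi_0=1$. Let $\omega_m$ be given by Lemma 9 with
$$J=J_m,\qquad N=N_m,\qquad b_j=j^{-3/2}\pi_{m-1}(j).$$
Define
$$\rho_0=\mathbf 1_{\{0\}},\qquad\rho_m(k)=\sum_l\rho_{m-1}(k-lQ_m)\,\omega_m(l).$$
Each $\rho_m$ is positive definite, being a convolution of finitely supported positive definite sequences. It is supported on $|k|\le\sum_{i\le m}N_iQ_i\le2N_m^{11}\le N_{m+1}$.

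It follows that at most one term of the sum defining $\rho_m(k)$ is nonzero. Hence $\sum_k\rho_m(k)^j=\pi_m(j)$, and $\rho_{m}=\rho_{m-1}$ on $|k|\le Q_m/2$. The limit $\rho=\lim_m\rho_m$ therefore exists and is a correlation function.

Suppose that $k\ge1$ and $\rho(k)\ne0$, and let $m$ be the first index with $\rho_m(k)\ne0$. Then $N_m\le k<N_m^{12}$, and (a) gives
$$|\rho(k)|\le N_m^{-1/(24J_m)}\le(k+1)^{-1/(288J_m)}\le(k+1)^{-\alpha_k}.$$
Thus (3) holds.

**Step 3: the odd Hermite orders.** Let $m\ge2$ and $Q_m/2\le n<Q_{m+1}/2$. In this step $j$ is always odd. We have
$$T_n(\rho,j)=\sum_{|l|<N_m}\ \sum_{|k|\le N_m}\Big(1-\frac{|k+lQ_m|}{n}\Big)_+\rho_{m-1}(k)^j\,\omega_m(l)^j .$$
Deleting $k$ inside the parenthesis changes each term by at most $N_m/n$. Hence, uniformly in $j$,
$$T_n(\rho,j)=\pi_{m-1}(j)\,T_{n/Q_m}(\omega_m,j)+O(1/N_m). \tag{10}$$

We may assume $C_0$ so large that $\prod_i(1+2/N_i)\le2$. Then (b), (c) and (d) give
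$$\pi_{m-1}(j)\le\begin{cases}2,&j>J_m,\\ 2s_{m-1}(j),&J_{m-1}<j\le J_m,\\ 4J_{m-1}N_{m-1}^{-1/3},&j\le J_{m-1}.\end{cases}$$
To see the last line, let $i\geq 1$ be the least index with $j\le J_i$. The levels below $i-1$ contribute at most $2$, and level $i-1$ contributes at most $2J_i$. Each level $l\ge i$ contributes at most $N_l^{-1/3}$.

Use (c) on the middle range, and $N_{m-1}\ge e^{C_0J_{m-1}}$ on the last one. We obtain
$$\sum_{j\le J_{m+1}}j^{-3/2}\pi_{m-1}(j)\,(J_m/j)^{1/4}\le CJ_m^{-1/2}.$$
Now apply (e) for $j\le J_{m+1}$ and (d) for $j>J_{m+1}$. With (10) and (9), this gives
$$\sum_{j\text{ odd}}j^{-3/2}\,T_n(\rho,j)\le CJ_m^{-1/2}\le C\sqrt{\alpha_n}. \tag{11}$$

**Step 4: the variance.** The law of $g(Y)$ is symmetric, so Assumption G gives $\xi=0$ and $\mathbb P(g(Y)=0)=0$. Thus $h$ is odd almost everywhere, and $w_j=0$ for even $j$.

For odd $j$, $\mathbf Eh(Y)H_j(Y)$ is a signed sum of the values of $\phi^{(j-1)}$ at the finitely many endpoints of $\{g\le0\}$. By Fourier inversion and Stirling's formula,
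$$\|\phi^{(j-1)}\|_\infty^2\le(\mathbf E Y^{j-1})^2\le C(j-1)!\,j^{-1/2}.$$
So $w_j\le Cj^{-3/2}$. Now (2), (11) and Theorem 1(i) give $n\sigma_n^2\asymp\sqrt{\alpha_n}$. In particular $\sigma_n^2\ge c/(n\sqrt{\log n})$.

**Step 5: the representation and the limit law.** Let $D_n$ be the number of lags $|k|<n$ with $\rho(k)\ne0$. With $m$ as in Step 3,
$$D_n\le\prod_{i\le m}2N_i\le N_m^2\le(2n)^{1/5}.$$
Join $i\ne i'$ when $\rho(i-i')\ne0$. Uncorrelated Gaussian families are independent, so this is a dependency graph for $Y(1),\dots,Y(n)$, of degree less than $D_n$.

If $\delta=\mathbb P(Y\in B)$, then $\operatorname{Var}M_n(B)\le nD_n\delta$. This gives (6), and so $R_n=o_{\mathbb P}(\sigma_n)$.

By Theorem 2 of Janson (1988), a sum of $n$ uniformly bounded variables with a dependency graph of degree at most $D_n$ is asymptotically normal if $nD_n^2$ is negligible against the cube of its standard deviation. Here $nD_n^2/(n\sigma_n)^3\to0$. Therefore
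$$U_n:=\frac{\frac12-\widehat F_n(0)}{\sigma_n}\xrightarrow{d}\mathcal N(0,1),$$
and $f\widehat\xi_n/\sigma_n$ has the same limit.

**Step 6: the second moment.** Color the graph properly with $D_n$ colors. The variables of one color are independent. As in Janson (2004), Hölder's inequality gives $\mathbf Ee^{\lambda M_n(B)/D_n}\le\exp(n\delta(e^\lambda-1)/D_n)$ for all real $\lambda$. Consequently
$$\mathbb P\big(|M_n(B)-n\delta|\ge xn\delta\big)\le2e^{-x^2n\delta/(3D_n)},\qquad0<x\le1.$$
Choose $\delta_1>0$ such that $|F(y)-\frac12|\ge f|y|/2$ for $|y|\le\delta_1$. Apply the last inequality to $\{g\le0\}$, and to the preimages of $(0,y]$ and $(-y,0]$ for $y=2^ln^{-3/5}\le\delta_1$. We find an event $E_n$, of probability at least $1-Ce^{-cn^{1/5}}$, on which
$$|\widehat F_n(0)-\tfrac12|\le f\delta_1/16,\qquad|\widehat F_n(y)-\widehat F_n(0)|\ge f|y|/8\quad\text{for }n^{-3/5}\le|y|\le\delta_1 .$$
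On $E_n$ we therefore have $|\widehat\xi_n|\le\max(n^{-3/5},16\sigma_n|U_n|/f)$.

The sequence $U_n^2$ is uniformly integrable, because $\mathbf EU_n^2=1$ and $U_n$ converges in law to $\mathcal N(0,1)$. Also, at least half of the observations have modulus at least $|\widehat\xi_n|$, so $\mathbf E\widehat\xi_n^{\,4}\le2\mathbf Eg(Y)^4$. By the Cauchy–Schwarz inequality, the complement of $E_n$ contributes $o(\sigma_n^2)$ to $\mathbf E\widehat\xi_n^{\,2}$. Hence $\mathbf E\widehat\xi_n^{\,2}\sim\sigma_n^2/f^2$. ∎

### 3.4 Proof of Theorem 4

We use the hypercontractive inequality of Nelson (1973). If $U,V$ are standard Gaussian with correlation $r$, and $\mathbb P(U\in B)=\delta$, then $\mathbb P(U\in B,V\in B)\le\delta^{2/(1+|r|)}$. It follows that
$$\frac{\operatorname{Var}M_n(B)}{(n\delta)^2}\le\frac1{n^2}\sum_{i,i'\le n}\min\big\{\delta^{-1},\ \delta^{-2|\rho(i-i')|}-1\big\}. \tag{12}$$
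In both cases $\sigma_n^2\le n^{-2}\sum_{i,i'}|\rho(i-i')|\to0$. It remains to check (6), so let $\delta_n\asymp\sigma_n$.

**(i)** By (7), $w_q>0$ for some even $q$. Then (2) gives $\sigma_n>0$ and
$$n^{-2}\sum_{i,i'}\rho(i-i')^q\le\sigma_n^2/w_q\le C\delta_n^2.$$
Put $\ell_n=\log(1/\delta_n)$. The proportion of pairs with $|\rho(i-i')|>\ell_n^{-2}$ is at most $C\delta_n^2\ell_n^{2q}$. These pairs contribute at most $C\delta_n\ell_n^{2q}\to0$ to (12). The other pairs contribute at most $e^{2/\ell_n}-1\to0$.

**(ii)** If $|\rho(k)|=1$ for some $k\ge1$, then $|\rho|$ is periodic, which is excluded. As $\rho(k)\to0$, we get $\sup_{k\ge1}|\rho(k)|<1$. Theorem 1(i) then gives $\delta_n\ge cn^{-1/2}(\log n)^{-1/4}$.

The pairs with $|i-i'|\le n^{1/4}$ contribute at most $3n^{-3/4}/\delta_n\to0$ to (12). For large $n$, the other pairs contribute at most
$$\exp\Big(2\log n\sup_{k>n^{1/4}}|\rho(k)|\Big)-1\to0. \qquad ∎$$

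### 3.5 Proof of Theorem 5

The sequence $r(k)=|\rho(k)|$, $k\ge0$, is strictly convex and decreases to $0$. By (4) it is a correlation function, that of $V(i)=(-1)^iY(i)$. Since $\overline\Phi(|Y|)$ is uniform on $[0,\frac12]$ and independent of the sign of $Y$, the variable $g(Y)$ is uniform. So $\xi=0$, $f=1$ and, almost surely,
$$\tfrac12-\widehat F_n(0)=\frac1{2n}\sum_{i\le n}(-1)^i\operatorname{sign}V(i).$$
The sequence $a_k=\arcsin r(k)$ is also strictly convex. The arcsine formula for the covariance of signs gives
$$n\sigma_n^2\to s^2=\frac1\pi\Big(\frac{a_0}2+\sum_{k\ge1}(-1)^ka_k\Big)=\frac1{2\pi}\sum_{l\ge0}(a_{2l}-2a_{2l+1}+a_{2l+2})>0.$$

**Step 1: the linear term.** Fix $m$. Let $r_2$ be affine on $\{0,\dots,m+1\}$ and equal to $r$ from $m$ on, and put $r_1=r-r_2$. Both sequences are nonnegative, nonincreasing and convex. Moreover $r_1(k)=0$ for $k\ge m$, and $r_1(0)\to1$ as $m\to\infty$.

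For $n>m$, (4) allows us to write
$$V(i)=V'(i)+V''(i)+\sqrt{r(n)}\,Z,\qquad1\le i\le n.$$
The three terms are independent and Gaussian, with covariances $r_1$, $(r_2-r(n))_+$ and $r(n)$. The joint law of $(V,Z)$ does not depend on $m$.

Let $\Delta_i=\operatorname{sign}V(i)-\operatorname{sign}V'(i)$. Its variance $\eta_m$ tends to $0$ as $m\to\infty$, and its covariance at lag $k$ is
$$\frac2\pi\Big(\arcsin r(k)-2\arcsin\frac{r_1(k)}{\sqrt{r_1(0)}}+\arcsin\frac{r_1(k)}{r_1(0)}\Big).$$
When $r_1(0)\ge1/2$, each of the three arcsines is nonnegative, nonincreasing in $k$, and at most $\pi r(k)$. The alternating series bound then gives, for every $K$,
$$\frac1n\mathbf E\Big(\sum_{i\le n}(-1)^i\Delta_i\Big)^2\le(2K+1)\eta_m+Cr(K).$$
So the left side tends to $0$ as $m\to\infty$, uniformly in $n>m$.

The sequence $(-1)^i\operatorname{sign}V'(i)$ is stationary, bounded, $m$-dependent and independent of $Z$. Apply the central limit theorem to it, and then let $m\to\infty$. We obtain
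$$\big(\sqrt n(\tfrac12-\widehat F_n(0)),\ Z\big)\xrightarrow{d}(sZ',Z). \tag{13}$$

**Step 2: the random slope.** Let $y>0$ and define $u_n$ by $\overline\Phi(u_n)=y/\sqrt n$, so that $u_n^2\sim\log n$. Then
$$n\big(\widehat F_n(y/\sqrt n)-\widehat F_n(0)\big)=\#\{i\le n:Y(i)\ge u_n\}.$$
Write $V(i)=\sqrt{1-r(n)}\,W(i)+\sqrt{r(n)}\,Z$. The sequence $W$ is independent of $Z$ and has correlation $\tilde r(k)=(r(k)-r(n))/(1-r(n))$.

Given $Z=z$, the event $Y(i)\ge u_n$ reads $\pm W(i)\ge v_n^\pm$, where $\pm=(-1)^i$ and
$$v_n^\pm=\frac{u_n\mp\sqrt{r(n)}\,z}{\sqrt{1-r(n)}}.$$
Since $r(n)u_n^2\to\gamma$, Mills' ratio gives
$$\overline\Phi(v_n^\pm)/\overline\Phi(u_n)\to e^{-\gamma/2\pm\sqrt\gamma z}.$$

Apply the bound (12) to $W$, separately on the even and on the odd indices, with $\delta\asymp n^{-1/2}$. There are three ranges of lags.

- Lags $k\le n^{1/4}$ contribute $O(n^{-1/4})$.
- For $n^{1/4}<k\le n/\log n$ the terms are bounded, so these lags contribute $O(1/\log n)$.
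- For $k>n/\log n$ we have $\tilde r(k)\log n=O(\log\log n/\log n)$, so these lags contribute $o(1)$.

Thus, given $Z=z$, the ratio of each of the two counts to its conditional mean tends to $1$ in probability. Integrating over $z$ gives (5) with
$$a_n=n^{-1/2},\qquad\Theta=e^{-\gamma/2}\cosh(\sqrt\gamma Z).$$
The case $y<0$ is symmetric. Lemma 7 and (13) now give the joint limit.

Finally, $R_n/\sigma_n$ converges in law to $Z'(\Theta^{-1}-1)$, which is almost surely nonzero. The limit $sZ'/\Theta$ of $\sqrt n\,\widehat\xi_n$ has kurtosis $3\,\mathbf E\Theta^{-4}/(\mathbf E\Theta^{-2})^2>3$, so it is not Gaussian. ∎
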